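\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Solvability Criterion for Active Fault Isolation in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once a fault has been detected, a supervisor can try to reveal its type by forcing some events and disabling others. Cao, Shu and Lin characterized when this can be done without deadlock: every initial state of a bipartite transition system must be `good'. They also derived a supervisor from the good states. We give a short, self-contained proof of both assertions under their hypotheses, namely that the plant is finite, live and diagnosable, has no unobservable cycle, and exhibits at most one fault type per string. One regular expression describes the effect of every control decision. It gives a single lemma, from which each direction follows by tracking the state estimates of one supervisor. Three clauses in the printed construction of the bipartite transition system need correction. We prove the theorem for the corrected construction and show by examples that it fails if any one of the printed clauses is kept.
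\end{abstract}

\section{Introduction}\label{Sec1}
\IEEEPARstart{R}{epairing} a system requires knowing not only that it has failed, but also how. For discrete event systems (DES), both questions can be studied through estimates of the current state \cite{Sampath95}. When the observations leave them open, control may help. Active diagnosis by disabling events is studied in \cite{Sampath98}, and game-based solutions are given in \cite{Haar17,Yin16b}. Forcing is a second means of control. Its use for language specifications is treated in \cite{Reniers24} and, under partial observation, in \cite{Tong26}.

Cao, Shu and Lin \cite{Cao23} use both means to determine the type of a detected fault. Adapting a construction from \cite{Yin16a}, they build a bipartite transition system with a set $Y_0$ of initial states and compute a set $Y_g$ of good states. Their main result \cite[Theorem~3]{Cao23} states that, for a diagnosable plant satisfying A1--A3 below, the problem is solvable exactly when $Y_0\subseteq Y_g$, and that the computed supervisor then solves it. They reach it through seven propositions, a lemma and two preliminary theorems. The argument treats three kinds of control decision separately, both for estimation and for liveness, and it splices together supervisors chosen for different initial states. We know of no other proof of this theorem.

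The general theory of games with imperfect information \cite{Reif84,CDHR07} suggests a second route. One would encode forcing, deadlock and unobservable runs in a game, transfer strategies to and from its subset construction \cite[Theorem~3.4]{CDHR07}, solve a reachability game, and recover a uniform bound on the delay. We borrow two classical ideas from reachability games \cite{Thomas95,Zielonka98}: inside an attractor one player can lower the rank at each move, and outside it the opponent can stay outside. We apply them directly to finite observations of the closed loop, so that no encoding, transfer of strategies or infinite play is needed. No result of the cited papers is assumed.

Relative to \cite{Cao23}, the proof is simpler in three respects. 1) Forcing nothing is written as forcing the empty string. One formula then covers all control decisions, and the case distinctions disappear. 2) Estimation, liveness and feasibility are read off from one equivalence. 3) Each direction concerns a single supervisor, so we need neither splicing nor a description of the set of all live supervisors.

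Read literally, \cite[Theorem~3]{Cao23} is false because of three slips in the construction that defines $Y_g$. We correct them in the way that the intermediate statements of \cite{Cao23} require. The hypotheses on the plant and the control problem are unchanged.

Sections \ref{Sec2}--\ref{Sec4} recall the model and the problem. Section~\ref{Sec5} defines the bipartite transition system and proves the lemma, and Section~\ref{Sec6} proves the theorem. Section~\ref{Sec7} explains the three corrections, and Section~\ref{Sec8} concludes.

\section{Background}\label{Sec2}
The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. We write $L(G,q)$ for the set of strings defined from $q$, and $L(G)=L(G,q_0)$. The empty string is $\varepsilon$, and $Pr(K)$ is the set of prefixes of strings in $K$.

The alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The \emph{observation} $P(s)$ of a string $s$ is obtained by erasing its unobservable events. The controllable events $\Sigma_c$ and the forcible events $\Sigma_{en}$ are arbitrary subsets of $\Sigma$.

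\section{Diagnosability and state estimates}\label{Sec3}
\subsection{Diagnosability}
The faults of types $1,\dots,k$ form disjoint subsets of $\Sigma_{uo}$. The following assumptions of \cite{Cao23} hold throughout.
\begin{enumerate}
\item[A1.] Some event is defined at each state of $G$.
\item[A2.] For some $n_o\in\mathbb{N}$, no string of $L(G)$ has more than $n_o$ consecutive unobservable events.
\item[A3.] No string of $L(G)$ contains faults of two types.
\end{enumerate}

An observation $t\in P(L(G))$ is \emph{fault-certain} if every string of $L(G)$ with observation $t$ contains a fault. Its extensions in $P(L(G))$ are then fault-certain too. Let $T_0$ be the set of fault-certain observations with no fault-certain proper prefix.

\begin{definition}
$G$ is \emph{diagnosable} if there is $n_d\in\mathbb{N}$ such that $P(s_0s)$ is fault-certain whenever $s_0s\in L(G)$, $s_0$ ends with a fault, and $|s|\ge n_d$.
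\end{definition}

\subsection{State estimates}
Let $\hat G=(\hat Q,\Sigma,\hat\delta,\hat q_0)$ be the accessible automaton obtained by attaching a label to the state of $G$. The label is initially $N$ and becomes $F_i$ permanently when a fault of type $i$ occurs. By A3 this is well defined, and $L(\hat G)=L(G)$.

Let $H$ be $\hat G$ or one of the closed loops defined below, so that $L(H)$ is a prefix-closed subset of $L(\hat G)$. Let $L_t(H)$ consist of the strings of $L(H)$ that have observation $t$ and do not end with an unobservable event. The \emph{state estimate} is
\[
SE_H(t)=\{\hat\delta(\hat q_0,s):s\in L_t(H)\}.
\]
Every string of $L(H)$ with observation $t$ has the form $su$ with $s\in L_t(H)$ and $u\in\Sigma_{uo}^*$. Hence $SE_H(t)$ is nonempty exactly when $t\in P(L(H))$. Moreover, all its states have label $F_i$ exactly when all strings of $L(H)$ with observation $t$ contain a fault of type $i$.

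\section{Problem statement}\label{Sec4}
A \emph{control decision} is a pair $\gamma=\langle\gamma_e,\gamma_d\rangle$, where $\gamma_e\in\Sigma_{en}\cup\{\varepsilon\}$ is forced and $\gamma_d\subseteq\Sigma_c$ is disabled. The value $\gamma_e=\varepsilon$, written $\sim$ in \cite{Cao23}, forces nothing. The decision $\langle\varepsilon,\emptyset\rangle$ is \emph{idle}. An \emph{isolation supervisor} $S_I$ assigns a decision to each $t\in P(L(\hat G))$, and is idle unless $t$ is fault-certain. In particular, $S_I(\varepsilon)$ is idle.

\begin{definition}\label{loop}
The closed-loop language $L(S_I/\hat G)$ is generated from $\varepsilon$ by the following rule. A closed-loop string $w$ with $S_I(P(w))=\langle\gamma_e,\gamma_d\rangle$ extends to $w\sigma$ if and only if $w\sigma\in L(\hat G)$ and
\begin{enumerate}
\item $\sigma=\gamma_e$, when $\gamma_e\neq\varepsilon$ and $w$ ends with an observable event;
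\item $\sigma\notin\gamma_d$, otherwise.
\end{enumerate}
\end{definition}

The estimate $SE_{S_I/\hat G}(t)$ depends only on the decisions at proper prefixes of $t$. For $t\in T_0$ these are all idle, so
\begin{equation}\label{start}
SE_{S_I/\hat G}(t)=SE_{\hat G}(t)\qquad(t\in T_0).
\end{equation}

\begin{definition}
$S_I$ is \emph{feasible} if $w\gamma_e\in L(\hat G)$ for every closed-loop string $w$ to which case 1) above applies. $S_I/\hat G$ is \emph{live} if every closed-loop string has a closed-loop extension by one event.
\end{definition}

\begin{definition}\label{iso}
$S_I/\hat G$ is \emph{isolatable} if there is $n\in\mathbb{N}$ with the following property. Whenever $s_0s\in L(S_I/\hat G)$, $s_0$ ends with a fault of type $i$, and $|s|\ge n$, all states of $SE_{S_I/\hat G}(P(s_0s))$ have label $F_i$.
\end{definition}

By the last remark of Section~\ref{Sec3}, this is \cite[Definition~6]{Cao23}, with $n$ the largest of the bounds for the $k$ types.

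\emph{\textbf{Active fault isolation problem} (AFIP-DES):} Find a feasible isolation supervisor whose closed loop is live and isolatable.

Only diagnosable plants need to be considered, as noted in \cite[Proposition~1]{Cao23}. Indeed, if an observation is not fault-certain, then all its strings, including a fault-free one, belong to every closed loop. So the bound $n$ of any solution serves as $n_d$.

\section{Bipartite transition system}\label{Sec5}
A decision $\gamma$ tells the plant to execute $\gamma_e$ and then to avoid $\gamma_d$. The strings from $\hat q$ that obey this instruction form the language
\begin{equation}\label{R}
R_\gamma(\hat q)=L(\hat G,\hat q)\cap Pr\big(\gamma_e(\Sigma-\gamma_d)^*\big).
\end{equation}
For $y\subseteq\hat Q$ and $\sigma\in\Sigma_o$, the \emph{observable reach} is
\[
OR_\gamma(y,\sigma)=\{\hat\delta(\hat q,u\sigma):\hat q\in y,\ u\in\Sigma_{uo}^*,\ u\sigma\in R_\gamma(\hat q)\}.
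\]
The nonempty sets $OR_\gamma(y,\sigma)$ are the \emph{successors} of the pair $(y,\gamma)$. The pair is \emph{deadlock-free} if, for all $\hat q\in y$,
\begin{equation}\label{DF}
(\forall u\in R_\gamma(\hat q)\cap\Sigma_{uo}^*)(\exists\sigma\in\Sigma)\ u\sigma\in R_\gamma(\hat q).
\end{equation}
By A1, this always holds when $\gamma$ is idle.

Put $Y_0=\{SE_{\hat G}(t):t\in T_0\}$. Let $Y$ be the least family of sets that includes $Y_0$ and contains the successors of every deadlock-free pair $(y,\gamma)$ with $y\in Y$. Let $Z$ be the set of these pairs. The bipartite transition system has states $Y\cup Z$, with transitions from $y$ to each $(y,\gamma)\in Z$ and from each pair to its successors. A set $y\in Y$ is \emph{marked} if all its states have the same label $F_i$, and $Y_m$ denotes the family of marked sets. This is the system $BTS_{liv}$ of \cite{Cao23}, with the corrections listed in Section~\ref{Sec7}.

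The next lemma replaces Propositions 2 and 3, Lemma 1, and Theorems 1 and 2 of \cite{Cao23}. Once a supervisor is fixed, we abbreviate $SE_{S_I/\hat G}$ to $SE$.

\begin{lemma}\label{step}
Let $S_I$ be any isolation supervisor.
\begin{enumerate}
\item[(a)] $SE(t\sigma)=OR_{S_I(t)}(SE(t),\sigma)$ for every closed-loop observation $t$ and every $\sigma\in\Sigma_o$.
\item[(b)] $S_I$ is feasible and $S_I/\hat G$ is live if and only if $(SE(t),S_I(t))$ is deadlock-free for every closed-loop observation $t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $s\in L_t(S_I/\hat G)$, $\hat q=\hat\delta(\hat q_0,s)$ and $\gamma=S_I(t)$. Let $v$ be a string whose events, except possibly the last, are unobservable. After $s$, every event of $v$ is subject to the same decision $\gamma$, and forcing applies only to the first. So Definition~\ref{loop} says
\begin{equation}\label{key}
sv\in L(S_I/\hat G)\iff v\in R_\gamma(\hat q).
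\end{equation}
As $s$ ranges over $L_t(S_I/\hat G)$, the state $\hat q$ ranges over $SE(t)$.

The members of $L_{t\sigma}(S_I/\hat G)$ are the closed-loop strings $su\sigma$ with $u\in\Sigma_{uo}^*$, so \eqref{key} gives (a). The closed-loop strings with observation $t$ are those of the form $su$. By \eqref{key}, they can all be extended exactly when \eqref{DF} holds for all $\hat q\in SE(t)$. Finally, liveness implies feasibility, since a forced event is the only continuation allowed. This gives (b).
\end{IEEEproof}

\section{Solutions}\label{Sec6}
The good states of \cite[Definition~7 and Algorithm~2]{Cao23} are computed in rounds. Put $Y_g^0=Y_m$. To obtain $Y_g^{j+1}$, add to $Y_g^j$ each $y\in Y$ for which some decision $\gamma$ satisfies
\begin{equation}\label{good}
(y,\gamma)\in Z\ \text{ and all its successors lie in }Y_g^j.
\end{equation}
Since $Y$ is finite, $Y_g^{r+1}=Y_g^r$ for some $r$. The members of $Y_g=Y_g^r$ are \emph{good}.

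For $y\in Y_g^{j+1}-Y_g^j$, let $CP^\diamond(y)$ be any decision satisfying \eqref{good}. For $y\in Y_m$, let it be any $\gamma$ with $(y,\gamma)\in Z$. Fault labels are permanent, so in the latter case all successors are marked. Thus
\begin{equation}\label{down}
\begin{split}
&\text{if }y\in Y_g^j,\text{ all successors of }(y,CP^\diamond(y))\\
&\text{lie in }Y_g^{\max(j-1,0)}.
\end{split}
\end{equation}
Define $S_I^\diamond$ by recursion on $|t|$. If $t$ is fault-certain and $y=SE_{S_I^\diamond/\hat G}(t)$ is good, set $S_I^\diamond(t)=CP^\diamond(y)$. Otherwise $S_I^\diamond(t)$ is idle.

\begin{theorem}\label{main}
Let $G$ be diagnosable and satisfy A1--A3, and let $Y_0$ and $Y_g$ be as defined above. Then AFIP-DES has a solution if and only if $Y_0\subseteq Y_g$. In that case $S_I^\diamond$ is a solution, for every choice of $CP^\diamond$.
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} Let $S_I$ be a solution, with bound $n$ in Definition~\ref{iso}. Whenever $SE(t)\in Y-Y_g$, the pair $(SE(t),S_I(t))$ lies in $Z$ by Lemma~\ref{step}(b). It has a successor in $Y-Y_g$, for otherwise $SE(t)$ would be good. By Lemma~\ref{step}(a), this successor is $SE(t\sigma)$ for some $\sigma\in\Sigma_o$.

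Suppose $Y_0\not\subseteq Y_g$. By \eqref{start}, $SE(t_0)\in Y-Y_g$ for some $t_0\in T_0$. Taking the preceding step $n$ times gives $SE(t_0t')\in Y-Y_g$ with $|t'|=n$. Choose a closed-loop string with observation $t_0t'$. As $t_0$ is fault-certain, this string contains a fault followed by at least $n$ events. By isolatability, $SE(t_0t')$ is marked and hence good, a contradiction.

\emph{Sufficiency.} Let $Y_0\subseteq Y_g$ and use $S_I^\diamond$. Each of its decisions forms a deadlock-free pair with the current estimate, so Lemma~\ref{step}(b) gives feasibility and liveness. For $t_0\in T_0$ we have $SE(t_0)\in Y_g^r$ by \eqref{start}. By Lemma~\ref{step}(a) and \eqref{down}, $SE(t_0t')$ is therefore marked for every closed-loop observation $t_0t'$ with $|t'|\ge r$.

Now let $s_0s$ be a closed-loop string in which $s_0$ ends with a fault of type $i$ and
\[
|s|\ge n_d+r(n_o+1).
\]
After the first $n_d$ events of $s$, the observation is fault-certain and so has a prefix in $T_0$. By A2, the rest of $s$ contains at least $r$ observable events. Hence $SE(P(s_0s))$ is marked. One of its states is reached by a prefix of $s_0s$, so by A3 the common label is $F_i$. Thus $S_I^\diamond/\hat G$ is isolatable.
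\end{IEEEproof}

As usual for attractors, the number of rounds measures the best possible delay. This makes precise the remark in \cite[Section~I]{Cao23} that the supervisor isolates faults quickly.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, suppose $Y_0\subseteq Y_g$. Let $t_0\in T_0$, and let $j$ be least with $SE_{\hat G}(t_0)\in Y_g^j$. Under $S_I^\diamond$, the estimate is marked within $j$ observable events after $t_0$. No solution guarantees a smaller number.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from \eqref{start}, Lemma~\ref{step}(a) and \eqref{down}. Under any solution, Lemma~\ref{step} and \eqref{good} show that $SE(t)\in Y-Y_g^{l+1}$ implies $SE(t\sigma)\in Y-Y_g^l$ for some $\sigma$. If $j\ge1$, then $SE(t_0)\in Y-Y_g^{j-1}$, so the estimate can stay unmarked through $j-1$ further observable events.
\end{IEEEproof}

\section{Comparison with the printed construction}\label{Sec7}
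This section is not used in the proofs. We first unfold \eqref{R}. For $u\in\Sigma_{uo}^*$ and $\sigma\in\Sigma_o$, the string $u\sigma$ lies in $Pr(\gamma_e(\Sigma-\gamma_d)^*)$ exactly when
\begin{itemize}
\item $u=\varepsilon$ and $\sigma=\gamma_e$, if $\gamma_e\in\Sigma_o$;
\item $u\in\gamma_e(\Sigma_{uo}-\gamma_d)^*$ and $\sigma\notin\gamma_d$, if $\gamma_e\in\Sigma_{uo}$ or $\gamma_e=\varepsilon$.
\end{itemize}
This recovers the three cases of the observable reach in \cite{Cao23}. When $\gamma_e\ne\varepsilon$, the instance $u=\varepsilon$ of \eqref{DF} says that $\gamma_e$ is defined at all states of $y$. This is feasibility of the decision, and also conditions (6.1) and (6.2) of \cite{Cao23}. The other instances of \eqref{DF} correspond to (6.3) and (6.4). We depart from the printed clauses in three places.
\begin{enumerate}
\item[C1.] Conditions (6.3) and (6.4) ask for an enabled \emph{observable} event at each state of the unobservable reach. We accept any enabled event, as \cite[Lemma~1]{Cao23} requires.
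\item[C2.] The printed transitions out of $(y,\gamma)$ exclude every $\sigma\in\gamma_d$, even a forced one, although the closed loop executes it. We keep that transition, as \cite[Theorem~1]{Cao23} requires.
\item[C3.] The printed marked states are taken only from the estimates of the uncontrolled plant. We mark every $y\in Y$ with a single fault label, as the equivalence stated after \cite[Definition~6]{Cao23} requires.
\end{enumerate}

None of these corrections can be dropped. In the examples, $f_1$ and $f_2$ are faults of different types, $c$ is unobservable, and $o,a,b$ are observable. Each plant is diagnosable and satisfies A1--A3. In each, $T_0=\{o\}$ and $Y_0=\{y_0\}$ with $y_0$ unmarked.

\begin{example}
Let $L(G)=Pr(f_1oca^*\cup f_2ocb^*)$ and $\Sigma_c=\Sigma_{en}=\emptyset$. The idle supervisor is a solution. No observable event is defined at the states of $y_0$. Without C1, the only pair at $y_0$ counts as a deadlock, and $y_0$ is not good.
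\end{example}

\begin{example}
Let $L(G)=Pr(f_1o^*\cup f_2o^*)$ and $\Sigma_c=\Sigma_{en}=\{o\}$. A live closed loop generates all of $L(G)$, so there is no solution. Without C2, the deadlock-free pair $(y_0,\langle o,\{o\}\rangle)$ has no successor, and $y_0$ is vacuously good.
\end{example}

\begin{example}
Let $\Sigma_c=\{c\}$, $\Sigma_{en}=\emptyset$ and
\[
L(G)=Pr\big(f_1o(a^*\cup cb^*)\cup f_2o(b^*\cup ca^*)\big).
\]
Disabling $c$ after $o$ gives a solution. In the uncontrolled plant, every nonempty observation is consistent with both fault types, so without C3 nothing is marked. Every pair in $Z$ has a successor, and hence nothing is good.
\end{example}

\section{Conclusions}\label{Sec8}
For diagnosable plants satisfying A1--A3, and with corrections C1--C3, we have proved the solvability criterion of Cao, Shu and Lin and the correctness of their supervisor. Forcing and disabling are handled together by the equivalence \eqref{key}. The rest is the classical attractor argument, carried out on the closed loop itself: no live supervisor can compel the estimate to enter the good states from outside, while $S_I^\diamond$ leads it from a good state to a marked one.

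\end{document}
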